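# What a Noise Floor Buys: Near-Tight Rates for Geometry-Aware Optimization under Two-Sided Gradient Noise Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of LANTON (Hao et al., 2025) assumes that, in every layer, the dual norm of the gradient noise lies almost surely between a floor $\underline\sigma$ and a ceiling $\bar\sigma$. It states a rate of order $T^{-1/4}$. Existing lower bounds do not cover this model, because the floor restricts the noise and thereby carries information about the gradient.

In this paper, we determine the minimax expected gradient norm under these assumptions to within a factor $O(\log T)$. The result covers all randomized gradient-only algorithms and all floors and ceilings, provided each layer has dimension at least $C\log^2T$. In spectral and sign layers, the floor gains at most logarithmic factors. In a Euclidean layer of dimension $d$, it changes the exponent: when $\underline\sigma=\bar\sigma$, the optimal rate for $T\ge d^2$ is $\tilde\Theta(d^{1/6}T^{-1/3})$, attained by fitting a sphere to the stochastic gradients. Up to logarithms, this gain disappears once $\bar\sigma/\underline\sigma-1$ reaches $1/d$. We also show that in dimension at least three, noise of constant norm improves the $n^{-1/2}$ rate of gradient estimation if and only if the norm comes from an inner product.

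## 1 Introduction

Geometry-aware optimizers such as Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) give each layer a norm and update it through a linear minimization oracle (LMO). LANTON (Hao et al., 2025) also scales each layer's learning rate by an estimate of its noise level. Its stated rate is $\tilde O(T^{-1/2}+(\sum_\ell\bar\sigma_\ell)^{1/2}T^{-1/4})$, with dimension-dependent constants.

To control the noise estimate, that analysis bounds the noise from below as well as from above. The floor looks like a technical condition, but it places every stochastic gradient in a shell centered at the true gradient. An algorithm can then try to locate the center of the shell instead of averaging. Known hard instances do not exclude this. If one pads their noise up to the floor, the size of the padding can disclose the information the noise was meant to hide. It is therefore unclear how far the $T^{-1/4}$ rate can be improved.

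In this paper, we answer this question up to logarithmic factors for all three layer geometries of LANTON. Our contributions are as follows.

- We give an LMO method that exploits the floor. For one Euclidean layer with known parameters and noise of constant norm, its expected gradient norm is $O(d^{1/6}T^{-1/3})$. It needs no sample reuse and no smoothness of individual samples.
- We prove a lower bound that matches this method to within $O(\log T)$ for every profile of smoothness constants, floors and ceilings. It holds against randomized gradient-only algorithms when all layer dimensions are at least $C\log^2T$. A Euclidean layer can pass through four regimes, with exponents $1/4$, $1/3$, $1/6$ and $1/4$. Spectral and sign layers remain hard even when the floor equals the ceiling.
- We show that the acceleration is specific to Euclidean geometry. For gradient estimation, it characterizes inner product norms in dimension at least three. For optimization in dimension at least $C\log^2T$, it fails for every $\ell_q$ and Schatten-$q$ norm with $q\ne2$.

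## 2 Related Work

Two-sided noise bounds appear in Gong et al. (2025), who give noise drawn from a sphere as an example. Hao et al. (2025) impose them layer by layer in general norms. Both use the floor to control a variance estimate, and both state rates of order $T^{-1/4}$. Variance reduction reaches $T^{-1/3}$ (Fang et al., 2018; Cutkosky and Orabona, 2019), but requires mean-squared smoothness and evaluation of one sample at two points.

A second line of work proves lower bounds with chains that disclose one hidden direction at a time (Carmon et al., 2020; Arjevani et al., 2023). In spectral geometry, Hübler et al. (2026) and Zhang and Lin (2026) show that the sample complexity is proportional to the smaller matrix dimension. The latter result is the closest to our lower bound. It covers randomized algorithms and loses no logarithm, but it only bounds a moment of the noise and needs a matrix side of order at least $\epsilon^{-2}$ at accuracy $\epsilon$. Our proof shares with it the encoding of hidden sign vectors through $\tanh$, which Zhang and Lin credit to Jin (2026), and the comparison with a signal-free oracle. Recursive hard instances in fixed dimension appear in arXiv:2612.42959. The way we combine heterogeneous layers parallels the AdaGrad lower bound of Jiang et al. (2024).

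Our estimator is a ridge version of the algebraic circle fit of Kåsa (1976). Its analysis uses the elliptical potential argument (see Abbasi-Yadkori et al., 2011) and a leave-one-out argument in the style of Mourtada and Rosasco (2022). Our characterization of inner product norms rests on the theorem of Blaschke and James (James, 1947).

## 3 Preliminaries

We minimize $f(X)$ over $X=[X^1,\dots,X^p]$, where $f(0)-\inf f\le\Delta$. An algorithm chooses $X_t$ from its past observations and private randomness. It receives a fresh stochastic gradient $G_t=[G_t^1,\dots,G_t^p]$ whose law depends only on $X_t$. It sees no function values and cannot reuse a sample. No continuity of this law in $X_t$ is assumed.

**Notations.** We write $\Lambda=\log(3T)$ and $[T]=\{1,\dots,T\}$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. The symbol $\chi$ denotes an independent uniform sign. For $x\in\mathbb R^N$, $\|x\|_{\rm RMS}=\|x\|_2/\sqrt N$.

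**Linear Minimization Oracle.** For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, let $\mathrm{LMO}(g)\in\arg\min_{\|x\|\le1}\langle g,x\rangle$.

**Layer Geometries.** Each layer has one of three types. We call the first two *matrix layers*.

| Type | Norm | Dual norm | Dimension $d_\ell$ |
|---|---|---|---|
| Spectral (hidden layers) | spectral | nuclear | $\min\{d_{\rm out},d_{\rm in}\}$ |
| Sign (embedding, head) | entrywise $\ell_\infty$ | entrywise $\ell_1$ | $d_{\rm out}d_{\rm in}$ |
| Euclidean (normalization vectors) | $\ell_2$ | $\ell_2$ | length |

These are the norms of Hao et al. up to constant multiples, which a rescaling of $X^\ell$ removes. For sign layers we use the exact dual norm, whereas their table lists the $1\to1$ operator norm.

## 4 Our Method

**Algorithm 1: Layerwise LMO descent with sphere fitting**

1. **Input:** $X_1=0$, batch lengths $n_1,\dots,n_p\in[T]$, and $\eta=\sqrt{\Delta/(T\sum_\ell L_\ell n_\ell)}$.
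2. For $t=1,\dots,T$, query $G_t$ at $X_t$. Then, for each layer $\ell$:
   - If $n_\ell$ does not divide $t$, set $X_{t+1}^\ell=X_t^\ell$.
   - Otherwise, form an estimate $\hat g$ from the layer's last $n_\ell$ stochastic gradients and set $X_{t+1}^\ell=X_t^\ell+\eta n_\ell\,\mathrm{LMO}(\hat g)$.

**Gradient Estimates.** Matrix layers use the sample mean $\bar G$. For a Euclidean layer of dimension $d$ with samples $G_1,\dots,G_n$, put $y_i=G_i-\bar G$, $S=\sum_iy_iy_i^\top$ and $\omega^2=\bar\sigma^2-\underline\sigma^2$. The *sphere fit* is

$$
\hat g=\bar G+\frac12(S+\lambda I)^{-1}\sum_{i=1}^n\|y_i\|_2^2\,y_i,\qquad \lambda=\bar\sigma^2+\frac{\omega^2n^{3/2}}{\sqrt D},\tag{1}
$$

where $D=6d$ if $p=1$ and $D=2d\Lambda$ otherwise. The layer uses (1) if the error bound of Lemma 5.6 is below $\bar\sigma/\sqrt n$, and uses $\bar G$ otherwise.

**Comparison with Other Optimizers.** LANTON uses noise magnitudes to scale the step. Estimator (1) uses them to correct its direction. If the noise has constant norm, then $\|G_i\|_2^2$ is an affine function of $G_i$ whose slope is twice the gradient. Formula (1) estimates this slope by ridge regression.

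## 5 Analysis

We work under the two assumptions of Hao et al. (2025).

**Assumption 5.1.** For all $\ell,X,Y$, we have $\|\nabla_\ell f(X)-\nabla_\ell f(Y)\|_{(\ell)*}\le L_\ell\|X^\ell-Y^\ell\|_{(\ell)}$, where $L_\ell>0$.

**Assumption 5.2.** At every $X$, the stochastic gradient has mean $\nabla f(X)$. Almost surely, $\underline\sigma_\ell\le\|G^\ell-\nabla_\ell f(X)\|_{(\ell)*}\le\bar\sigma_\ell$ for all $\ell$, where $\underline\sigma_\ell\ge0$.

Assumption 5.1 makes $\nabla_\ell f$ a function of $X^\ell$ alone, so $f=\sum_\ell f_\ell(X^\ell)$. Our upper bound for $p>1$ uses this fact. Define the minimax rate

$$
\mathfrak M_T=\inf_{\text{algorithm}}\ \sup_{f,\ \text{oracle}}\ \mathbb E\,\frac1T\sum_{t=1}^T\sum_{\ell=1}^p\|\nabla_\ell f(X_t)\|_{(\ell)*},
$$

where the algorithm knows all the parameters. With $\omega_\ell^2=\bar\sigma_\ell^2-\underline\sigma_\ell^2$, let

$$
e_\ell(n;d)=\begin{cases}\bar\sigma_\ell\min\{1,\sqrt{d/n}\}&\text{for a matrix layer},\\[2mm]
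\min\left\{\dfrac{\bar\sigma_\ell}{\sqrt n},\ \dfrac{\bar\sigma_\ell\sqrt d}{n}+\omega_\ell\Big(\dfrac dn\Big)^{1/4}\right\}&\text{for a Euclidean layer}.\end{cases}
$$

For $\mathbf d=(d_1,\dots,d_p)$, let

$$
\mathcal R_T(\mathbf d)=\min_{n_1,\dots,n_p\in[T]}\left\{\sqrt{\frac\Delta T\sum_\ell L_\ell n_\ell}+\sum_{\ell:\,n_\ell<T}e_\ell(n_\ell;d_\ell)\right\}.
$$

**Theorem 5.3.** *Suppose Assumptions 5.1 and 5.2 hold.*

*(a) In all dimensions, Algorithm 1 with suitable batch lengths gives $\mathfrak M_T\le C\,\mathcal R_T(\Lambda\mathbf d)$. The factor $\Lambda$ can be dropped for matrix layers, and it can be dropped altogether if $p=1$.*

*(b) If $d_\ell\ge C\Lambda^2$ for all $\ell$, then $\mathfrak M_T\ge c\,\mathcal R_T(\mathbf d/\Lambda)$.*

The two bounds differ by a factor of at most $C\Lambda$. The floor of a matrix layer appears in neither. The next corollary evaluates the formula.

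**Corollary 5.4.** *(a) For one Euclidean layer with $\Delta=L=\bar\sigma=1$, $\gamma=1-\underline\sigma^2$ and $d\ge1$,*

$$
\mathcal R_T(d)\asymp\min\left\{T^{-1/4},\ d^{1/6}T^{-1/3}+(d\gamma^2)^{1/6}T^{-1/6}\right\}.\tag{2}
$$

*If $d\ge C\Lambda^2$, this determines $\mathfrak M_T$ to within a factor $C\Lambda^{1/6}$.*

*(b) Suppose all layers are matrix layers. Put $s_\ell=(d_\ell\bar\sigma_\ell^2L_\ell)^{1/3}$ and $\Sigma=\sum_\ell s_\ell$. If $d_\ell\le(s_\ell/L_\ell)\sqrt{T\Sigma/\Delta}\le T$ for all $\ell$, then $\mathcal R_T(\mathbf d)\asymp(\Delta\Sigma^3/T)^{1/4}$.*

By the AM–GM inequality, the sum in (2) is at least $2(d\gamma)^{1/6}T^{-1/4}$. The floor therefore has no effect on (2) when $\gamma\ge1/d$. When $\gamma<1/d$, there are four regimes.

| Horizon | $T\le d^2$ | $d^2\le T\le\gamma^{-2}$ | $\gamma^{-2}\le T\le d^{-2}\gamma^{-4}$ | $T\ge d^{-2}\gamma^{-4}$ |
|---|---|---|---|---|
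| Order of $\mathcal R_T(d)$ | $T^{-1/4}$ | $d^{1/6}T^{-1/3}$ | $(d\gamma^2)^{1/6}T^{-1/6}$ | $T^{-1/4}$ |

For $d\times d$ spectral layers, the leading term stated by Hao et al. is $\sqrt d\,(\sum_\ell\bar\sigma_\ell)^{1/2}(\Delta\sum_\ell L_\ell/T)^{1/4}$, up to logarithms. Hölder's inequality gives $\Sigma^3\le d(\sum_\ell\bar\sigma_\ell)^2\sum_\ell L_\ell$. Under the conditions of Theorem 5.3(b) and Corollary 5.4(b), the available improvement is thus $d^{1/4}$ times the fourth root of the slack in this inequality, up to logarithms and whatever the floors.

Our second result identifies the role of the inner product.

**Theorem 5.5.** *Let $p=1$ and $\underline\sigma=\bar\sigma=1$.*

*(a) Fix any norm $\|\cdot\|_*$ on $\mathbb R^d$ with $d\ge3$, and use it to measure both noise and error. The minimax expected error of estimating a gradient from $n$ independent samples at one point is $\Theta(1/n)$ if the norm comes from an inner product, and $\Theta(1/\sqrt n)$ otherwise. The constants depend on the normed space.*

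*(b) Let the dual norm be $\ell_q$ on $\mathbb R^d$ or Schatten-$q$ on $\mathbb R^{d\times d}$, with $q\in[1,\infty]\setminus\{2\}$. If $\Delta=L=1$ and $d\ge C\Lambda^2$, then $\mathfrak M_T\ge c_q\Lambda^{-2}T^{-1/4}$.*

### 5.1 Proof Outline

Theorem 5.3 follows from two lemmas about a single layer, whose index we omit. Both are proved in Appendix B. The first bounds the error of the sphere fit.

**Lemma 5.6.** *Let $G_i=\mu+\xi_i\in\mathbb R^d$, where $\xi_1,\dots,\xi_n$ are martingale differences with $\underline\sigma\le\|\xi_i\|_2\le\bar\sigma$ and $\bar\sigma>0$. Suppose that $D\ge2d\log(1+n/d)$, or that the $\xi_i$ are independent and $D=6d$. Then (1) satisfies*

$$
\mathbb E\|\hat g-\mu\|_2\le\frac{3\bar\sigma\sqrt D}{n}+2\omega\Big(\frac Dn\Big)^{1/4}.
$$

The second supplies an instance in which about $T/n$ estimation problems must be solved one after another.

**Lemma 5.7.** *Consider a layer of any of the three types with $d\ge C\Lambda^2$. Let $n\in[T]$ and $\varepsilon>0$ satisfy $n=1$ or $\varepsilon\le e(n;d/\Lambda)$. There is a distribution over instances that satisfy Assumptions 5.1 and 5.2 and $f(0)-\inf f\le\varepsilon^2T/(Ln)$, such that for every algorithm*

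$$
\mathbb P\Big(\min_{t\le T}\|\nabla f(X_t)\|_*\ge c\varepsilon\Big)\ge\frac13 .
$$

**Proof sketch of Theorem 5.3.** The upper bound combines Lemma 5.6 with the LMO descent inequality. The lower bound divides $\Delta$ among the layers and applies Lemma 5.7 to each. Two ideas go into that lemma.

First, the hidden part of the gradient is a signed sum $\sum_i\hat u_ia_i$ of known vectors with disjoint supports. Its norm does not depend on the signs. This lets us pad the noise to a prescribed norm without disclosing them. We obtain this form from a table in which every hidden bit has its own copy of a password.

Second, a chain with fresh coordinates for each link would need dimension polynomial in $T$, which conflicts with the regime $T\ge d^2$. We replace the chain by a binary tree that reuses coordinates. It enforces $K$ consecutive links with only $O(\log K\log T)$ additional variables.

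## 6 Conclusion

We determined the minimax rate under the assumptions of LANTON up to a logarithmic factor, in dimensions at least $C\log^2T$. A noise floor gives no polynomial gain in spectral and sign layers. In Euclidean layers it can improve the exponent from $1/4$ to $1/3$.

One limitation is that this gain needs both $T\gg d^2$ and a shell of relative width below $1/d$. We therefore make no claim of practical speedups, and we report no experiments. Another is that our upper bounds hold in expectation and use known parameters. Removing the logarithmic gap and the dimension condition remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
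- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
- X. Gong, J. Hao, M. Liu. Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. arXiv:2509.15399, 2025.
- J. Hao, X. Gong, J. Xu, Z. Wang, M. Liu. Noise-adaptive layerwise learning rates: Accelerating geometry-aware optimization for deep neural network training. arXiv:2510.14009, 2025.
- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560, 2026.
- R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53, 1947.
- R. Jiang, D. Maladkar, A. Mokhtari. Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592, 2024.
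- Jin, 2026, as cited by Zhang and Lin (2026).
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- I. Kåsa. A circle fitting procedure and its error analysis. *IEEE Trans. Instrum. Meas.*, 1976.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
- A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richtárik. Gluon: Making Muon & Scion great again! 2025.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

## A Technical Lemmas

We use three known results.

**Lemma A.1 (Hoeffding).** *If $w$ is uniform on $\{\pm1\}^N$ and $a\in[-1,1]^N$ is fixed, then $\mathbb P(\langle w,a\rangle/N\ge t)\le e^{-Nt^2/2}$ for $t\ge0$.*

**Lemma A.2 (Fano's inequality for events).** *For probability measures $\mathbb P,\mathbb Q$ and an event $E$, we have $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.*

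**Lemma A.3 (James, 1947).** *Consider a real normed space of finite dimension at least three. Suppose that for every $v\ne0$ there is a hyperplane $H$ through the origin with $\|x+sv\|\ge\|x\|$ for all $x\in H$ and $s\in\mathbb R$. Then the norm comes from an inner product.*

## B Proofs of Section 5.1

### B.1 Proof of Lemma 5.6

All norms here are Euclidean. Put $s=\sum_i\xi_i$, $V=\lambda I+\sum_i\xi_i\xi_i^\top$ and $Q=s^\top V^{-1}s$. We first show that $\mathbb EQ\le D$.

*Martingale case.* Define $s_t,V_t,Q_t$ from the first $t$ terms, and let $k_t=\xi_t^\top V_{t-1}^{-1}\xi_t$. Since $\lambda\ge\bar\sigma^2$, we have $k_t\le1$. Since $V_t\succeq V_{t-1}$,

$$
Q_t\le Q_{t-1}+2\xi_t^\top V_{t-1}^{-1}s_{t-1}+k_t .
$$

The middle term has mean zero. Moreover,

$$
\sum_tk_t\le2\sum_t\log(1+k_t)=2\log\det(V/\lambda)\le2d\log(1+n/d).
$$

*Independent case.* Let $s_{-i},V_{-i}$ omit the $i$th term. Put

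$$
a_i=\xi_i^\top V_{-i}^{-1}s_{-i},\qquad k_i=\xi_i^\top V_{-i}^{-1}\xi_i\le1,\qquad t_i=\xi_i^\top V^{-1}s .
$$

The Sherman–Morrison formula gives $t_i=(a_i+k_i)/(1+k_i)$. Hence

$$
t_i=a_i+k_i-k_it_i\le a_i+\tfrac32k_i+\tfrac12t_i^2 .
$$

We have $\sum_it_i=Q$, $\sum_it_i^2\le Q$, $\mathbb Ea_i=0$ and $\sum_ik_i\le2\sum_i\xi_i^\top V^{-1}\xi_i\le2d$. Summing gives $\mathbb EQ\le3d+\mathbb EQ/2$, so $\mathbb EQ\le6d$.

*The error.* Let $\bar\xi=s/n$ and $r_i=\|\xi_i\|^2-(\bar\sigma^2+\underline\sigma^2)/2$, so that $|r_i|\le\omega^2/2$. From $\xi_i=y_i+\bar\xi$ and $\sum_iy_i=0$ we get $\sum_i\|y_i\|^2y_i=\sum_ir_iy_i-2S\bar\xi$. Thus

$$
\hat g-\mu=\lambda(S+\lambda I)^{-1}\bar\xi+\frac12(S+\lambda I)^{-1}\sum_ir_iy_i .
$$

The matrix $(S+\lambda I)^{-1}[y_1,\dots,y_n]$ has operator norm at most $1/(2\sqrt\lambda)$. So the second term has norm at most $\sqrt n\,\omega^2/(8\sqrt\lambda)$.

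The first term always has norm at most $\|\bar\xi\|$. Since $S+\lambda I=V-ss^\top/n$, its squared norm is also at most

$$
\lambda\bar\xi^\top(S+\lambda I)^{-1}\bar\xi=\frac{\lambda}{n^2}\cdot\frac{Q}{1-Q/n}.
$$

Use the latter bound when $Q\le n/2$. On the complement, use Cauchy–Schwarz with $\mathbb E\|\bar\xi\|^2\le\bar\sigma^2/n$ and $\mathbb P(Q>n/2)\le2D/n$. This yields

$$
\mathbb E\|\hat g-\mu\|\le\frac{\sqrt{2\lambda D}}n+\frac{\bar\sigma\sqrt{2D}}n+\frac{\sqrt n\,\omega^2}{8\sqrt\lambda}.
$$

Substituting $\lambda$ from (1) proves the lemma. ∎

### B.2 The Hard Function

Fix integers $m\ge b\ge1$ and $J\ge1$. Let $K=2^J$ and $R_j=(3/2)^j$.

**Variables.** The variable $x$ consists of blocks. At level $0$ there are a matrix $A\in\mathbb R^{m\times b}$ with rows $A_i$ and a vector $y\in\mathbb R^m$. At each level $j\in[J]$ there are two vectors $s_j,s_j'\in\mathbb R^b$. For a block $B$ of level $j$, let $R_B=R_j$, and let $N_B$ be its number of entries. Define

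$$
\|x\|_\circ=\max_BR_B\|x_B\|_{\rm RMS}.
$$

**Scalar functions.** Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,2/3]$ and $1$ on $[3/4,\infty)$. Put

$$
\alpha=1+\max\psi',\qquad\varphi(t)=12(t-\tfrac12)_+^3,\qquad V(t)=\tfrac12(|t|-2)_+^2 .
$$

Then $0\le\varphi\le2$ on $[-1,1]$ and $\varphi'\ge1$ on $[2/3,1]$. For $w\in\{\pm1\}^N$ and $s\in\mathbb R^N$, let $z(w,s)=\frac1N\sum_lw_l\tanh s_l$.

**Keys.** Take a complete binary tree of height $J$. Leaf $k\in[K]$ has a *password* $v_k\in\{\pm1\}^b$ and a *data key* $u_k\in\{\pm1\}^m$. Each internal node has two keys $w,w'\in\{\pm1\}^b$. We refer to all of these vectors as keys.

The passwords are *separated* if any two differ in at least $b/3$ positions. In that case $z(v_k,s)+z(v_{k'},s)\le4/3$ for $k\ne k'$. So for each $s$, at most one $k$ has $z(v_k,s)>2/3$.

**The tree.** Each node has a potential $P$ and a flag $\tau\in[0,1]$. At leaf $k$,

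$$
P=-\alpha\Big(1+\frac1m\sum_iz(v_k,A_i)\Big),\qquad\tau=\psi(z(u_k,y)).
$$

Let $E_0=2\alpha$ and $E_j=2E_{j-1}+6R_j$. Consider a node of height $j\ge1$ whose left and right children have $(P_0,\tau_0)$ and $(P_1,\tau_1)$. With $\zeta=z(w,s_j)$ and $\zeta'=z(w',s_j')$, define

$$
Q_0=P_0-R_j\tau_0(1+\zeta),\qquad Q_1=P_1-R_j\tau_1(1+\zeta')-E_{j-1}-2R_j,
$$

$$
P=(1-\psi(\zeta))Q_0+\psi(\zeta)Q_1-R_j\varphi(\zeta),\qquad\tau=\psi(\zeta').\tag{3}
$$

By induction, $Q_1\le-E_{j-1}-2R_j\le Q_0\le0$ and $-E_j\le P\le0$. Also $E_j\le(2\alpha+18)2^j$.

**The objective.** Set $F=P_{\rm root}+H+U$, where

$$
H=-\frac1m\sum_{i=1}^m\sum_{k=1}^Ku_{k,i}\,\psi(z(v_k,A_i))\tanh y_i,\qquad U=\sum_B\frac{R_B}{N_B}\sum_{l\in B}V(x_l).
$$

The term $H$ is the table. Writing the password $v_k$ into row $i$ pushes $y_i$ toward the bit $u_{k,i}$.

**Lemma B.1.** *If the passwords are separated, then:*

1. *$F(0)-\inf F\le CK$.*
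2. *$F$ is $C_1$-smooth with respect to $\|\cdot\|_\circ$, for a universal constant $C_1$.*
3. *Wherever $\tau_{\rm root}<1$, some block satisfies $\|\nabla_BF\|_1\ge R_B/40000$.*

*Proof.* (1) We have $F(0)\le0$, $|H|\le1$, $U\ge0$ and $P_{\rm root}\ge-E_J$.

(2) Differentiate along a line traversed at unit $\circ$-speed. A correlation $z$ with a vector block of level $j$ has first and second derivatives bounded by $1/R_j$ and $1/R_j^2$. Up to constants, the same bounds hold for $\psi(z)$ and $\varphi(z)$.

Let $M_j$ and $M_j'$ be the suprema of $|\dot P|$ and $|\ddot P|$ at height $j$. Then $M_0,M_0'\le\alpha$. In (3), the children's potentials have weights that sum to one, and $|Q_1-Q_0|\le C2^j$. The product rule gives

$$
M_j\le M_{j-1}+\frac{C2^j}{R_j},\qquad M_j'\le M_{j-1}'+\frac{C(1+M_{j-1})}{R_j}+\frac{C2^j}{R_j^2}.
$$

So $M_j\le C(4/3)^j$ and $M_j'\le M_{j-1}'+C(8/9)^j$. Hence $M_J'\le C$.

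In each row of $H$, at most one $k$ contributes at any point. Therefore

$$
|\ddot H|\le\frac Cm\sum_i\big(\|\dot A_i\|_{\rm RMS}^2+\dot y_i^2\big)\le C .
$$

By polarization, the Hessian of $P_{\rm root}+H$ is bounded as a bilinear form. Finally, $V'$ is $1$-Lipschitz, so $U$ is smooth with constant $\sum_BR_B^{-1}\le6$.

(3) Call a coordinate $t$ *wrong* for a sign $a$ if $at\le2$. We use two facts.

- If $t$ is wrong for $a$ and $\beta\ge1$, then $|-\beta a\tanh't+V'(t)|\ge1/200$. By symmetry take $a=1$. Both terms are nonpositive. The first has magnitude above $1/200$ on $[-3,2]$, and the second has magnitude at least $1$ for $t\le-3$.
- If $\psi(z(w,s))<1$, more than a tenth of the coordinates of $s$ are wrong for $w$. Otherwise $z(w,s)\ge0.9\tanh2-0.1>3/4$.

We prove the following claim by induction on $j$. For every node of height $j$ and every $\lambda\ge0$, wherever $\tau<1$, the function $P-\lambda\tau+H+U$ satisfies the bound in part (3) on some block of level at most $j$.

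*Leaf $k$.* By separation and the choice of $\alpha$, the derivative in $A_{il}$ has the form

$$
\frac1{mb}\big(-\beta v_{k,l}\tanh'A_{il}+V'(A_{il})\big),\qquad\beta\ge1 .
$$

If at least $1/200$ of the entries of $A$ are wrong for $v_k$, the claim follows.

Otherwise, fewer than $m/20$ rows have more than a tenth of their entries wrong. Every other row has $\psi(z(v_k,A_i))=1$. For such a row, the derivative in $y_i$ is

$$
\frac1m\big(-\beta u_{k,i}\tanh'y_i+V'(y_i)\big),\qquad\beta=1+\lambda\psi'(z(u_k,y))\ge1 .
$$

Since $\tau<1$, more than $m/10$ coordinates of $y$ are wrong for $u_k$. At least $m/20$ of them belong to such rows. So the gradient in $y$ has $\ell_1$ norm at least $1/4000$.

*Internal node.* We have

$$
\partial_\zeta P=-(1-\psi(\zeta))R_j\tau_0+\psi'(\zeta)(Q_1-Q_0)-R_j\varphi'(\zeta),
$$

and all three terms are nonpositive. There are three cases.

- Suppose $0<\psi(\zeta)<1$, or $\psi(\zeta)=0$ and $\tau_0=1$. Then $\partial_\zeta P\le-R_j$. By the two facts, the gradient in $s_j$ has $\ell_1$ norm at least $R_j/2000$.
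- Suppose $\psi(\zeta)=\tau_1=1$. Then $\partial_{\zeta'}(P-\lambda\tau)\le-R_j$. Since $\psi(\zeta')<1$, the same bound holds for $s_j'$.
- Otherwise $\psi(\zeta)=i\in\{0,1\}$ and $\tau_i<1$. With $s_j,s_j'$ fixed, $P-\lambda\tau$ equals $P_i-\lambda'\tau_i$ plus a constant, for some $\lambda'\ge0$. The induction hypothesis applies to this child.

The claim at the root with $\lambda=0$ is part (3). ∎

### B.3 Keys Must Be Found in Order

Order the keys recursively. A leaf lists $v_k$ and then $u_k$. An internal node lists its left subtree, then $w$, then its right subtree, then $w'$. There are fewer than $4K$ keys, and the last key of each subtree defines its flag.

A point *hits* a key if the corresponding correlation $z$ is at least $1/2$. For a password, this means in at least one row. Otherwise the point *misses* the key.

**Lemma B.2.** *For each $r$ there is a $C^2$ function $P^{[r]}$, determined by the first $r$ keys, that equals $P_{\rm root}$ on the open set of points missing key $r$ and all later keys. If key $r$ is a data key, $P^{[r]}$ does not depend on it.*

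*Proof.* We use induction on the height. A leaf's potential depends only on its password. At an internal node, (3) simplifies on the stated set as follows.

- If key $r$ is in the left subtree, then $\tau_0=\psi(\zeta)=\varphi(\zeta)=0$, so $P=P_0$. Apply the hypothesis to $P_0$.
- If it is $w$, then $P=Q_0$.
- If it is in the right subtree, then $\tau_1=0$, so $w'$ drops out. Apply the hypothesis to $P_1$.
- If it is $w'$, there is nothing to prove. ∎

For separated passwords, write

$$
\nabla F=g+\sum_{i=1}^m\hat u_ia_i,\qquad g=\nabla(P_{\rm root}+U).\tag{4}
$$

If $z(v_k,A_i)>2/3$ for some $k$, we take $\hat u_i=u_{k,i}$ and $a_i=-\frac1m\nabla[\psi(z(v_k,A_i))\tanh y_i]$. Otherwise we take $\hat u_i=1$ and $a_i=0$. The vectors $a_i$ have disjoint supports and do not involve any data key.

Let $W=(W_1,\dots,W_m)$ be random, with scalar or vector entries and a fixed law. Obtain $\overline W$ by multiplying its entries by independent uniform signs. Call an oracle *$\iota$-masked* if $\mathrm{KL}(W\|\overline W)\le\iota$ and each answer is a fixed function of

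$$
g,\qquad(a_i)_i,\qquad(\hat u_iW_i)_i,\qquad\chi,
$$

with $W$ and $\chi$ drawn afresh.

**Lemma B.3.** *Let $n\in[T]$ and $2T/n\le K<4T/n$. Let $b=\lceil C_0\Lambda\rceil$ for a large universal constant $C_0$, and let $b\le m\le bT$. Draw all keys independently and uniformly. Suppose the oracle is $\iota$-masked with $(n-1)\iota\le m/100$. For any algorithm, with probability at least $1/3$, the passwords are separated and the first $T$ queries all miss the last key.*

*Proof.* Extend the algorithm by repeating its last query forever. We define an auxiliary process in stages, starting at stage $1$.

In stage $r$, if the current query hits key $r$, pass it unanswered to stage $r+1$. Otherwise answer it by the oracle's formula, with two changes to (4). Use $P^{[r]}$ in place of $P_{\rm root}$, and use only passwords that precede key $r$. If several of these qualify in a row, take the first. The process stops upon leaving the last stage.

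Everything up to the end of stage $r$ is independent of the keys after $r$. By Lemma A.1 and a union bound, the probability that one of the first $T$ queries is answered in some stage $r$ and hits a key after $r$ is at most $4TKm\,e^{-b/8}$. The probability that the passwords are not separated is at most $K^2e^{-b/18}$. For large $C_0$, these sum to at most $1/6$.

Outside these two events, Lemma B.2 shows that the auxiliary and real answers agree on all answered queries among the first $T$. Each of these queries misses the last key. It remains to show that at least $T$ queries are answered with probability at least $1/2$.

Call the stage of a data key $u$ *short* if it is reached and one of its first $n$ queries hits $u$. Condition on the history and the earlier keys at the start of the stage. Then $u$ is still uniform.

Let $\mathbb P$ be the joint law of $u$ and the first $n$ queries of the stage, where we keep answering by this stage's rule regardless of hits. Define $\mathbb Q$ in the same way, but with $(\hat u_iW_i)_i$ replaced by $\overline W$ in each answer. The law of $\overline W$ is invariant under sign changes, and only $n-1$ answers are involved. The chain rule and data processing therefore give

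$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le(n-1)\iota\le m/100 .
$$

Under $\mathbb Q$, the queries are independent of $u$ by Lemma B.2. So a hit has $\mathbb Q$-probability at most $ne^{-m/8}\le e^{-m/10}$. By Lemma A.2, the stage is short with probability at most $(m/100+\log2)/(m/10)\le1/4$.

By Markov's inequality, with probability at least $1/2$ fewer than $K/2$ data stages are short. In that case the process either never stops or answers at least $nK/2\ge T$ queries. ∎

### B.4 Proof of Lemma 5.7

Take $K$ and $b$ as in Lemma B.3, and set $m=\min\{\lfloor d/(6b)\rfloor,bT\}$. Since $d\ge C\Lambda^2$, we have $m\ge b\ge2J$. So $F$ has at most $3mb\le d/2$ variables. Either $m\ge cd/\Lambda$ or $m\ge n$. In both cases $e(n;m)\ge c\,e(n;d/\Lambda)$.

**Embedding.** We define a linear map $x=\Pi X$.

- In a Euclidean layer, assign disjoint coordinates to the blocks and set $x_B=\sqrt{N_B}\,X_B/R_B$.
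- In a matrix layer, assign two disjoint sets of entries to each block and set $x_B=(X_B+X_B')/(2R_B)$. In a spectral layer use only diagonal entries, so that the nuclear norm of every gradient and noise vector below is its $\ell_1$ norm.

In all cases,

$$
\|\Pi X\|_\circ\le\|X\|,\qquad\|\Pi^\top\nabla F\|_*\ge\max_B\|\nabla_BF\|_1/R_B .
$$

For a small universal constant $c_1$, put $\epsilon=c_1\varepsilon$ and

$$
f(X)=\frac{C_1\epsilon^2}L\,F\Big(\frac L{C_1\epsilon}\Pi X\Big).\tag{5}
$$

By Lemma B.1, $f$ is $L$-smooth and $f(0)-\inf f\le CK\epsilon^2/L\le\varepsilon^2T/(Ln)$. Moreover, $\|\nabla f\|_*\ge\epsilon/40000$ wherever the last key is missed. If the passwords are not separated, we use instead $f=0$ with symmetric noise of norm $\bar\sigma$.

From now on, $g$ and $a_i$ denote the images of the vectors in (4) under $\epsilon\Pi^\top$. Thus $\nabla f=g+h$ with $h=\sum_i\hat u_ia_i$. With $\delta=\alpha\epsilon$, direct differentiation gives

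$$
\|a_i\|_2\le\delta/\sqrt m\ \ \text{(Euclidean layer)},\qquad\|a_i\|_1\le\delta/m\ \ \text{(matrix layer)}.
$$

By Lemma B.3, it remains to construct a masked oracle that satisfies Assumption 5.2.

If $n=1$, take $W=(1,\dots,1)$ and return $\nabla f$ plus $\chi$ times a fixed vector of dual norm $\bar\sigma$. If $n\ge2$, put $\iota=m/(100n)$. By decreasing $c_1$, we may assume $\delta\le e(n;m)/1000$.

For a Euclidean layer, let $\mathbf e$ be an unused coordinate vector. Note that $e(n;m)\le e'+e''$, where

$$
e'=\bar\sigma\min\{n^{-1/2},\sqrt m/n\},\qquad e''=\min\{\bar\sigma n^{-1/2},\ \omega(m/n)^{1/4}\}.
$$

**Euclidean layer with $e'\ge e''$.** Draw a size from $\{\lfloor\iota\rfloor,\lceil\iota\rceil\}$ with mean $\iota$. Let $W$ be the indicator of a uniform subset of $[m]$ of that size. Then $\mathrm{KL}(W\|\overline W)=\iota\log2$. The vector $Y=\frac m\iota\sum_i\hat u_iW_ia_i$ has mean $h$, and

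$$
\|Y-h\|_2\le\big(10\sqrt n+100n/\sqrt m+1\big)\delta\le\bar\sigma .
$$

Return

$$
G=g+Y+\chi\sqrt{\bar\sigma^2-\|Y-h\|_2^2}\;\mathbf e .
$$

The noise has mean zero and norm exactly $\bar\sigma$. The oracle is masked because

$$
\|Y-h\|_2^2=\sum_i\Big(\frac m\iota|\hat u_iW_i|-1\Big)^2\|a_i\|_2^2 .
$$

In the two remaining cases, let $\theta=\min\{1,\sqrt\iota\}$. Choose $i\in[m]$ uniformly, let $W_i\in\{\pm1\}$ have mean $\theta$, and set the other entries of $W$ to zero. Bounding KL by the chi-square divergence gives $\mathrm{KL}(W\|\overline W)\le\theta^2\le\iota$. The vector $Y=\frac m\theta\hat u_iW_ia_i$ has mean $h$.

**Euclidean layer with $e'<e''$.** Here $n>m$, so $\theta=\sqrt{m/n}/10$. We have

$$
\|Y-h\|_2^2=\frac{m^2}{\theta^2}\|a_i\|_2^2+\sum_j\|a_j\|_2^2-\frac{2m}\theta W_i\|a_i\|_2^2 .
$$

Let $Z$ be the value of this expression at $W_i=-1$. It depends only on $i$ and the $a_j$, and $Z\le(10\sqrt n+1)^2\delta^2\le\bar\sigma^2$. Return

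$$
G=g+Y+\chi\sqrt{\bar\sigma^2-Z}\;\mathbf e .
$$

This oracle is masked and unbiased. Its squared noise norm lies in $[\bar\sigma^2-4\delta^2/\theta,\ \bar\sigma^2]$, and $4\delta^2/\theta=40\delta^2\sqrt{n/m}\le\omega^2$.

**Matrix layer.** Each $a_i$ takes equal values on the two copies of every variable. With entrywise absolute values, we can therefore write

$$
Y-h=(\xi,\xi),\qquad|Y|+\sum_j|a_j|=(\rho,\rho).
$$

Then $|\xi|\le\rho$ entrywise and $2\|\rho\|_1\le2\delta/\theta\le\bar\sigma$. Increase the first entry of $\rho$ until $2\|\rho\|_1=\bar\sigma$, and return

$$
G=g+Y+\chi(\rho,-\rho).
$$

The vector $\rho$ depends only on $i$ and the $a_j$, so the oracle is masked. It is unbiased. Since $|\xi_l+\rho_l|+|\xi_l-\rho_l|=2\rho_l$ for every $l$, the noise has norm exactly $\bar\sigma$. ∎

## C Proof of Theorem 5.3

**Upper bound.** Let $\Delta_\ell=f_\ell(0)-\inf f_\ell$, so that $\sum_\ell\Delta_\ell\le\Delta$. During a batch of layer $\ell$, its gradient is constant and its noise vectors are martingale differences. If $p=1$, they are independent given the start of the batch.

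Let $d_\ell'=\Lambda d_\ell$ for Euclidean layers when $p>1$, and $d_\ell'=d_\ell$ otherwise. The expected estimation error is at most $Ce_\ell(n_\ell;d_\ell')$. For Euclidean layers this follows from Lemma 5.6. For matrix layers it follows from $\|\cdot\|_F\le\|\cdot\|_*\le\sqrt{d_\ell}\|\cdot\|_F$ and the triangle inequality.

By smoothness, an update $x\mapsto x^+$ of layer $\ell$ satisfies

$$
f_\ell(x^+)\le f_\ell(x)-\eta n_\ell\|\nabla f_\ell(x)\|_*+2\eta n_\ell\|\hat g-\nabla f_\ell(x)\|_*+\tfrac12L_\ell\eta^2n_\ell^2 .
$$

Sum over $\lceil T/n_\ell\rceil$ batches, completing the last one for the analysis only. These batches contain at most $2T$ iterations, so

$$
\mathbb E\,\frac1T\sum_{t=1}^T\|\nabla_\ell f(X_t)\|_*\le\frac{\Delta_\ell}{\eta T}+L_\ell\eta n_\ell+Ce_\ell(n_\ell;d_\ell').
$$

If $n_\ell=T$, the last term can be omitted. In that case the layer stays at $0$ for all $T$ queries, and

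$$
\|\nabla f_\ell(0)\|_*\le\sqrt{2L_\ell\Delta_\ell}\le\Delta_\ell/(\eta T)+L_\ell\eta T .
$$

Summing over $\ell$, substituting $\eta$ and minimizing over the batch lengths proves (a).

**Lower bound.** Let $\tilde e_\ell(n)=e_\ell(n;d_\ell/\Lambda)\mathbf 1\{n<T\}$, which is nonincreasing in $n$. Define

$$
r_\ell(\eta)=\min_{n\in[T]}\{L_\ell\eta n+\tilde e_\ell(n)\}.
$$

By continuity, there is $\eta>0$ with $\eta T\sum_\ell r_\ell=\Delta$. The AM–GM inequality then gives $\mathcal R_T(\mathbf d/\Lambda)\le2\sum_\ell r_\ell$.

Let $k_\ell\in[T]$ be the smallest integer with $L_\ell\eta k_\ell\ge\tilde e_\ell(k_\ell)$. Put $n_\ell=\max\{1,k_\ell-1\}$ and $\varepsilon_\ell=L_\ell\eta n_\ell$. Either $n_\ell=1$ or $\varepsilon_\ell\le\tilde e_\ell(n_\ell)$. Furthermore,

$$
\varepsilon_\ell\le r_\ell\le2L_\ell\eta k_\ell\le4\varepsilon_\ell .
$$

The first inequality holds because $L_\ell\eta n\ge\varepsilon_\ell$ for $n\ge n_\ell$, and $\tilde e_\ell(n)\ge\varepsilon_\ell$ for $n<n_\ell$.

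Draw $f_\ell$ and its oracle from Lemma 5.7 with parameters $(n_\ell,\varepsilon_\ell)$, independently across layers. The sum $f=\sum_\ell f_\ell$ satisfies both assumptions, and its initial gap is at most $\eta T\sum_\ell\varepsilon_\ell\le\Delta$.

For each $\ell$, the other layers can be simulated with the algorithm's private randomness. Lemma 5.7 therefore gives

$$
\mathbb E\sum_\ell\min_{t\le T}\|\nabla_\ell f(X_t)\|_{(\ell)*}\ge c\sum_\ell\varepsilon_\ell\ge c\,\mathcal R_T(\mathbf d/\Lambda).
$$

This proves (b). ∎

**Proof of Corollary 5.4.** (a) Let $r$ be the right-hand side of (2), so that $T^{-1/2}\le r\le1$. The choice $n=\lceil r^2T\rceil$ gives $\sqrt{n/T}\le2r$ and $e(n;d)\le2r$.

Conversely, for every $n>0$, the weighted AM–GM inequality gives

$$
\sqrt{\frac nT}+\frac1{\sqrt n}\ge T^{-1/4},\qquad\sqrt{\frac nT}+\frac{\sqrt d}n\ge\frac{d^{1/6}}{T^{1/3}},\qquad\sqrt{\frac nT}+\Big(\frac{d\gamma^2}n\Big)^{1/4}\ge\Big(\frac{d\gamma^2}T\Big)^{1/6}.
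$$

The choice $n=T$ has value $1$. Hence $\mathcal R_T(d)\ge r/2$. Replacing $d$ by $d/\Lambda$ changes $r$ by a factor of at most $\Lambda^{1/6}$.

(b) Put $r=(\Delta\Sigma^3/T)^{1/4}$ and $n_\ell^*=(s_\ell/L_\ell)\sqrt{T\Sigma/\Delta}$. Then

$$
e_\ell(n_\ell^*;d_\ell)=rs_\ell/\Sigma,\qquad\Delta L_\ell n_\ell^*/T=r^2s_\ell/\Sigma .
$$

Taking $n_\ell=\lceil n_\ell^*\rceil$ gives $\mathcal R_T\le3r$. For any other choice, either the layers with $n_\ell<n_\ell^*$ or the remaining layers carry at least half of $\Sigma$. The corresponding term of $\mathcal R_T$ is then at least $r/2$. ∎

## D Proof of Theorem 5.5

**Lemma D.1.** *Suppose a norm on $\mathbb R^d$ with $d\ge3$ does not come from an inner product. There are $v$ with $\|v\|_2=1$ and constants $t_0,C'>0$ with the following property. For every $0<t\le t_0$, some finitely supported random vector $W$ satisfies*

$$
\mathbb EW=tv,\qquad\|W-tv\|=\|W+tv\|=1,\qquad\mathrm{KL}(W\|\chi W)\le C't^2 .
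$$

*Proof.* The normalization of $v$ can be arranged by rescaling $t$. It suffices to find $v\ne0$ and, for small $t$, points $x_1(t),\dots,x_k(t)$ such that $\|x_i(t)\pm tv\|=1$ and $v=\sum_i\beta_i(t)x_i(t)$ with bounded coefficients. We then let $W=\pm x_i(t)$ with probability $\frac1{2k}\pm\frac{t\beta_i(t)}2$. Its mean is $tv$, and its chi-square divergence from $\chi W$ is at most $kt^2\sum_i\beta_i(t)^2$.

If the unit sphere contains a segment $[x-v,x+v]$ with $v\ne0$, take the two points $x\pm v/2$ and $t\le1/2$.

Otherwise the norm is strictly convex. By Lemma A.3, some $v\ne0$ admits no hyperplane as described there. Let

$$
\Gamma=\{x:\|x\|=1=\min_s\|x+sv\|\}.
$$

Every vector has a nearest point on the line $\mathbb Rv$, so it has the form $ax+sv$ with $x\in\Gamma$. If $v\notin\operatorname{span}\Gamma$, then $\operatorname{span}\Gamma$ would be a hyperplane consisting of multiples of points of $\Gamma$. This contradicts the choice of $v$. Hence $\Gamma$ contains a basis $x_1,\dots,x_d$ of $\mathbb R^d$.

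For $a\in[0,1]$, the set $\{s:\|ax_i+sv\|\le1\}$ is an interval containing $0$. Its length is concave and upper semicontinuous in $a$, hence continuous. The length is positive for $a<1$, and it is zero at $a=1$ by strict convexity.

For small $t$, choose $a$ so that the length is $2t$. Let $x_i(t)$ be the midpoint of the corresponding chord. Then $\|x_i(t)\pm tv\|=1$, and $x_i(t)\to x_i$ as $t\to0$. So these points form a basis in which $v$ has bounded coefficients. ∎

**Proof of (a).** In any fixed norm, the sample mean has error $O(n^{-1/2})$. For an inner product norm, Lemma 5.6 gives $O(1/n)$.

For the lower bound in the inner product case, take orthonormal vectors $\mathbf e_1,\mathbf e_2$, a sign $a$, and $t=1/(2n)$. Let $G=a(1+t)\mathbf e_1$ with probability $t/(1+t)$, and $G=\chi\sqrt{1-t^2}\,\mathbf e_2$ otherwise. The mean is $at\mathbf e_1$, and the noise has norm $1$. The laws of $n$ samples for $a=\pm1$ are within total variation distance $1/2$. Le Cam's two-point bound gives error $\Omega(1/n)$.

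For any other norm, compare $G=W$ with $G=-W$, where $W$ comes from Lemma D.1 and $t$ is a small multiple of $n^{-1/2}$. By Pinsker's inequality, each $n$-sample law is within total variation distance $1/4$ of that of $\chi W$. The means are $\pm tv$, so the error is $\Omega(n^{-1/2})$. ∎

**Proof of (b).** The Schatten case reduces to the $\ell_q$ case by using diagonal entries. Apply Lemma D.1 to $\ell_q$ on $\mathbb R^3$. Take $n=\lceil\sqrt T\rceil$ and $m=b$ in Lemma B.3, so that $F$ has $N\le3b^2$ variables.

Let $f_0:\mathbb R^N\to\mathbb R$ be the Euclidean version of (5), with smoothness constant $1/(9b^2)$ and with $\epsilon$ chosen below. Write $\nabla f_0=g+\sum_i\hat u_ia_i$ as before. Arrange $3N$ coordinates of the layer as a matrix $X\in\mathbb R^{N\times3}$, and set $f(X)=f_0(Xv)$.

On these coordinates, the primal and dual norms are both within a factor $3b$ of $\ell_2$. Hence $f$ is $1$-smooth, and $\|\nabla f\|_q\ge c\epsilon/b$ wherever the last key is missed. Its initial gap is at most $Cb^2\epsilon^2T/n$.

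Let $W_1,\dots,W_m$ be independent copies of $W$. Take $t$ to be a small $q$-dependent multiple of $n^{-1/2}$, so that $C'mt^2\le m/(100n)$. With $\mathbf e$ an unused coordinate vector, return

$$
G=gv^\top+\frac1t\sum_ia_i(\hat u_iW_i)^\top+\chi\rho\,\mathbf e .
$$

This is unbiased. The $a_i$ have disjoint supports and $\|W_i-tv\|_q=1$. So without the last term, the noise has norm exactly $\|\sum_ia_i\|_q/t$, which is at most $3b\alpha\epsilon/t$.

Choose $\epsilon$ to be a small $q$-dependent multiple of $T^{-1/4}/b$. Then this norm and the initial gap are both at most $1$. We can therefore choose $\rho\ge0$, as a function of the $a_i$ alone, so that the full noise has norm $1$. The oracle is $m/(100n)$-masked, and Lemma B.3 gives

$$
\mathfrak M_T\ge c\epsilon/b\ge c_q\Lambda^{-2}T^{-1/4}.\qquad∎
$$
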